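# Bandlimited signal reconstruction from monotone or non-resonant nonlinear integrate-and-fire encoding: global convergence down to the Nyquist rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact decoders for integrate-and-fire encoders rely on each spike being a linear measurement of the input. We remove this requirement for three classes of encoders with known, smooth dynamics of bounded slope: single compartments whose drive increases with the input, cooperative chains of compartments with a known initial state, and adaptive neurons whose interspike intervals are shorter than an explicit resonance time. For a periodic bandlimited input with $T$ degrees of freedom, any $T$ or more spikes ($T+1$ in the adaptive class) determine the input. Moreover, the least-squares consistency error, which is in general nonconvex, then has no stationary point other than the input. A gradient iteration that extends the method of projection onto convex sets (POCS) therefore converges geometrically from every initial estimate. The spike counts cannot be lowered. For single compartments whose integration intervals have lengths bounded above and below and a uniform density above the Nyquist rate, we also prove an iteration count polynomial in $T$, and global convergence for finite-energy inputs on the real line. The proofs rest on counting sign changes.

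**Index Terms.** Integrate and fire, nonlinear sampling, bandlimited signals, time encoding, POCS, nonconvex least squares, variation diminishing, Nyquist rate.

## I. Introduction

A time encoder represents a signal by the instants at which a dynamical system reaches a threshold. Lazar and Tóth showed that a bandlimited input can be recovered exactly from such instants [2], and Lazar extended the method to leaky integrate-and-fire (LIF) encoding [3]. Thao, Rzepka and Miśkowicz [1], building on [4], then showed that POCS converges for every leakage and every firing pattern. It returns the input whenever the samples determine it.

These results, like their extensions to other signal spaces [5], [6], use the fact that each spike gives an inner product of the input with a known kernel. This fails for a circuit with a nonlinear leak or a saturating input stage. It also fails for the quadratic, exponential and adaptive neurons of computational neuroscience [7]–[9]. The consistent signals then no longer form a convex set. One can still minimize the squared consistency error, but a descent method could stop at a false solution.

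This paper addresses two questions.

1. How many spikes does a nonlinear encoder need in order to determine its input?
2. Can the input then be computed without a good initial guess?

For the encoders defined in Section II, whose dynamics are assumed known, smooth and of bounded slope, we obtain the following answers.

(a) Let the input be periodic with $T$ degrees of freedom. For a monotone single compartment, or a cooperative chain with known initial state, $T$ or more spikes make the input the *only stationary point* of the consistency error. Gradient descent converges to it from everywhere and is stable under errors. The nonlinearity need not be weak, and the spikes may be placed arbitrarily.

(b) The same holds with $T+1$ or more spikes for adaptive neurons, under a non-resonance bound on the interspike intervals. The initial value of the adaptation variable may be unknown. In both (a) and (b), one spike fewer destroys uniqueness when the threshold crossings are transversal.

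(c) For a single compartment with interval lengths bounded above and below, any uniform firing density above the Nyquist rate gives an iteration count polynomial in $T$. It also gives global convergence for finite-energy inputs on $\mathbb R$.

The idea comes from a comparison made in [1]. Both POCS and Lazar's algorithm involve a product $RS$ of a synthesis operator and a sampling operator, and in Lazar's algorithm the two use different kernels. The gradient of the nonlinear consistency error turns out to be a mismatched product of this kind. It samples the estimation error with *secant* kernels of the encoder and synthesizes with *tangent* kernels. Such a product need not be positive, but it is always invertible. The reason is that the samples of a bandlimited error change sign at most $T-1$ times, whereas a nonzero sequence annihilated by the synthesis must change sign at least $T$ times.

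Section II fixes the signals and the encoders. Section III gives the algorithm and the two main theorems, and compares them with earlier work. Section IV proves the invertibility just described, and Section V applies it to the encoders. Section VI treats long and infinite records. Two arguments of a classical type are placed in the Appendix.

## II. Signal and system settings

### A. Signal setting

As in [1], the Nyquist period is 1 and the time domain $D$ is $[0,T]$ or $\mathbb R$. When $D=[0,T]$, $T$ is an odd integer and $\mathcal B$ is the space of real $T$-periodic trigonometric polynomials of degree at most $(T-1)/2$. Its dimension is $T$. When $D=\mathbb R$, $\mathcal B$ is the space of real functions of $L^2(\mathbb R)$ with spectrum in $[-\pi,\pi]$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(D)$ or $\ell^2$, and $\tilde g$ for the orthogonal projection of $g$ onto $\mathcal B$. Every $y\in\mathcal B$ satisfies the standard inequalities

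$$\|y\|_\infty\le\|y\|,\qquad \|y'\|\le\pi\|y\|,\qquad \|y'\|_\infty\le\pi\|y\|_\infty. \tag{1}$$

The input is $x\in\mathcal B$. On $[0,T]$ the encoder starts at $t_0=0$ and fires at $0<t_1<\dots<t_N\le T$. On $\mathbb R$ we consider only Model A below, with firing instants indexed by $\mathbb Z$.

### B. Encoders

All right-hand sides below are known to the decoder. They are continuous, and have continuous derivatives up to order two in the state and the input. The constant $\Lambda\ge1$ is arbitrary.

**Model A (monotone single compartment).** On an interval $I_n\subset[t_{n-1},t_n]$ ending at $t_n$, the potential starts from a known reset value and obeys

$$v'=f_n(t,v,x(t)). \tag{2}$$

The instant $t_n$ is the first at which $v$ reaches a threshold, whose value $\theta_n$ is known from the output. We assume

$$|\partial_vf_n|\le\Lambda,\qquad \Lambda^{-1}\le\partial_xf_n\le\Lambda,$$

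and that the second derivatives in $(v,x)$ are bounded by $\Lambda$. Both $f_n$ and the start of $I_n$ may depend on earlier spikes. This allows bipolar firing, refractory periods and spike-triggered currents. LIF is the case $f_n=-\alpha v+x+c$.

**Model B (cooperative chain).** There are $m\ge2$ compartments with a known initial state, and

$$v_i'=f_i(t,v_{i-1},v_i,v_{i+1}),\qquad 1\le i\le m. \tag{3}$$

Here $v_0:=x(t)$, and $f_m$ has no argument $v_{m+1}$. We assume

$$\Lambda^{-1}\le\frac{\partial f_i}{\partial v_{i-1}}\le\Lambda,\qquad \Big|\frac{\partial f_i}{\partial v_i}\Big|\le\Lambda,\qquad 0\le\frac{\partial f_i}{\partial v_{i+1}}\le\Lambda. \tag{4}$$

The potential $v_m$ starts below $\theta$ and is reset to $v_r<\theta$ whenever it reaches $\theta$. The other compartments are never reset.

**Model C (non-resonant adaptive neuron).** With $\varepsilon>0$ and $\beta\in\mathbb R$,

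$$v'=f(v)-w+x(t),\qquad w'=\beta v-\varepsilon w, \tag{5}$$

where $\kappa_-\le f'\le\kappa_+$. We have $v(0)=v_r<\theta$, and $w(0)$ is unknown. When $v$ reaches $\theta$, it is reset to $v_r$ and $w$ increases by a known amount $d$. Define

$$Q(s):=1+\beta s^2+\max\{(\varepsilon+\kappa_-)s,\ (\varepsilon+\kappa_+)s\}.$$

Let $\tau_*:=\int_{\mathbb R}ds/Q(s)$ if $\beta>0$ and $Q>0$ everywhere, and $\tau_*:=\infty$ otherwise. Model C includes the requirement

$$t_n-t_{n-1}<\tau_*,\qquad 1\le n\le N. \tag{6}$$

For linear $f$, a finite $\tau_*$ is half the period of the subthreshold oscillation.

Quadratic and exponential nonlinearities, including those of [8], [9], do not have bounded slope. They are covered when the potential is known to stay in a compact range. The decoder then replaces $f$ outside that range by a function with bounded derivatives, which does not change the encoder output. The constants above refer to the modified function.

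### C. Consistency equations

Given the observed firing instants, we define functionals $F_n$ of an estimate $u\in\mathcal B$. In each case the dynamics are driven by $u$ and the threshold detector is switched off.

- In Model A, solve (2) on $I_n$ from the reset value and let $F_n(u):=v(t_n)$.
- In Model B, solve (3) from the initial state, subtracting $\theta-v_r$ from $v_m$ at each observed $t_n$. Let $F_n(u):=v_m(t_n^-)$ and $\theta_n:=\theta$.
- In Model C, solve (5) separately on each $[t_{n-1},t_n]$ with $v(t_{n-1})=v_r$ and $v(t_n)=\theta$. Section V-C shows that this problem has exactly one solution. For $1\le n<N$, let $F_n(u):=w(t_n^+)-w(t_n^-)$ and $\theta_n:=d$.

Every input that produces the observed output satisfies

$$F_n(u)=\theta_n\quad\text{for all }n. \tag{7}$$

On $[0,T]$ the number of equations is $N':=N$ in Models A and B, and $N':=N-1$ in Model C.

## III. Reconstruction by descent

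### A. Algorithm

Define the residual and the consistency error by

$$r(u):=(F_n(u)-\theta_n)_n,\qquad \Phi(u):=\tfrac12\|r(u)\|^2.$$

Let $\nabla\Phi$ be the gradient of $\Phi$ in $\mathcal B$. From any $u^{(0)}\in\mathcal B$, iterate

$$u^{(j+1)}:=u^{(j)}-\mu_j\nabla\Phi(u^{(j)}), \tag{8}$$

where $\mu_j$ is the largest of $1,\frac12,\frac14,\dots$ for which

$$\Phi(u^{(j+1)})\le\Phi(u^{(j)})-\tfrac12\mu_j\|\nabla\Phi(u^{(j)})\|^2. \tag{9}$$

The equations (7) may be multiplied by fixed weights lying between two positive constants. This changes only the constants in our results.

For LIF, $F_n(u)$ equals $\langle h_n,u\rangle$ plus a constant, and the kernels $h_n$ are orthogonal. With weights $1/\|h_n\|$, the Hessian of $\Phi$ has norm at most 1. Hence $\mu_j=1$, and (8) is exactly the POCS iteration of [1].

### B. Main results

**Theorem 1.** *Let $D=[0,T]$, and let $x\in\mathcal B$ be encoded by Model A or B with $N\ge T$, or by Model C with $N\ge T+1$. There are constants $\gamma,\Gamma>0$, depending only on the model and the observed output, with the following properties.*

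*(i) For all $u\in\mathcal B$,*
$$\|\nabla\Phi(u)\|\ge\gamma\|u-x\|.$$
*Thus $x$ is the only stationary point of $\Phi$, and the only element of $\mathcal B$ that produces the observed output.*

*(ii) For every $u^{(0)}\in\mathcal B$, the iterates (8) converge geometrically to $x$.*

*(iii) Suppose that (7) is instead built from inexact values $\theta_n$ or inexact instants $t_n$. The instants must still be increasing, meet the spike count, and satisfy (6) in Model C. With $\gamma,\Gamma$ the constants for these data, every run of (8) satisfies*
$$\limsup_{j\to\infty}\|u^{(j)}-x\|\le(\Gamma/\gamma)\,\|r(x)\|.$$

Theorem 1 allows all the spikes to lie in a small part of $[0,T]$, so it cannot give a uniform rate. For that we need them to be spread out.

**Condition 1.** The lengths of the intervals $I_n$ lie in $[\Delta_{\min},\Delta]$, with $\Delta_{\min}>0$. There are $W>0$ and $\rho>1$ such that every closed interval of length $W$ contains at least $\rho W$ of the $I_n$. When $D=[0,T]$, the $I_n$ are first repeated with period $T$.

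The density $\rho$ may be arbitrarily close to 1, and $\Delta$ may be many Nyquist periods.

**Theorem 2.** *Let $D=[0,T]$ or $\mathbb R$, and let $x\in\mathcal B$ be encoded by Model A under Condition 1. There are $C>0$ and $q<1$, depending only on $\Lambda,\Delta_{\min},\Delta,W,\rho$, with the following properties.*

*(i) For all $u\in\mathcal B$, we have $\|u-x\|\le C\|r(u)\|$ and*
$$\|\nabla\Phi(u)\|\ge C^{-1}e^{-C\|u-x\|^2}\|u-x\|.$$

*(ii) Let $u^{(0)}\in\mathcal B$ and $E:=\|u^{(0)}-x\|$. There is $J\le Ce^{CE^2}$ such that*
$$\|u^{(J+j)}-x\|\le Cq^j,\qquad j\ge0.$$

*(iii) When $D=[0,T]$, one can also take $J\le C(1+E)^2\,T^{2+36\Delta}$.*

For example, if $D=[0,T]$, $|x|\le1$ and $u^{(0)}=0$, accuracy $\delta$ is reached in $O(T^{3+36\Delta}+\log(1/\delta))$ iterations.

### C. Relation to prior work on nonlinear sampling

Lazar [10] reduces encoding by Hodgkin–Huxley neurons to linear measurements. The reduction is exact for multiplicative coupling and holds to first order for weak additive inputs. Carbajal and Romero [11] allow uncertainty in an LIF encoder and obtain approximate recovery.

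Landau and Miranker [12] invert a memoryless monotone distortion followed by lowpass filtering. Dvorkind, Eldar and Matusiak [13] and Sun [14] treat a memoryless distortion followed by generalized sampling. Their guarantees use frame perturbation or operator monotonicity conditions, which tie the distortion to the sampling scheme.

Michaeli and Eldar [15] allow nonlinearities with memory. Under a stability hypothesis, they show that stationary points of the least-squares error are true solutions when sampling takes place at the rate of innovation. There the Jacobian is square and invertible, so a zero gradient forces a zero residual.

With more spikes than unknowns, a zero gradient only makes the residual orthogonal to the range of the Jacobian. Excluding this is the main content of Theorem 1. Uniqueness alone is elementary for Model A, since two inputs with the same output must cross in every $I_n$. To our knowledge, global convergence at the Nyquist count has not been proved before for any of the three nonlinear classes.

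Our tools are classical. They are the Sturm–Hurwitz theorem (see [16]), variation diminution [17], [18], disconjugacy [19], Polyak's gradient inequality [20], and the density arguments of Beurling and Landau [21], [22].

## IV. Ordered sampling kernels

In this section and the next, $D=[0,T]$.

### A. Sign changes

For a finite sequence $c$, let $\operatorname{sc}(c)$ be its number of sign changes after the zeros are deleted. A function has *at most $j$ sign changes* if $[0,T]$ splits into at most $j+1$ intervals, on each of which it is a.e. nonnegative or a.e. nonpositive.

We call a family $h=(h_n)_{1\le n\le N'}$ in $L^2(D)$ *ordered* if it is linearly independent and every combination $\sum c_nh_n$ has at most $\operatorname{sc}(c)$ sign changes. Its sampling operator on $\mathcal B$ and the adjoint are

$$S_hy:=(\langle h_n,y\rangle)_n,\qquad S_h^*c=\sum_nc_n\tilde h_n.$$

**Lemma 1.** *If $h$ is ordered, $c\ne0$ and $S_h^*c=0$, then $\operatorname{sc}(c)\ge T$. In particular, any $T$ or fewer of the $\tilde h_n$ are linearly independent.*

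*Proof.* This is the Sturm–Hurwitz argument. The function $g:=\sum c_nh_n$ is nonzero and orthogonal to $\mathcal B$. Suppose that $\operatorname{sc}(c)\le T-1$. On the circle $\mathbb R/T\mathbb Z$, $g$ then alternates in sign across an even number $j\le T$ of points $z_1,\dots,z_j$. Since $T$ is odd, $j\le T-1$. Hence

$$\phi(t):=\prod_{i=1}^j\sin\frac{\pi(t-z_i)}T$$

belongs to $\mathcal B$. The product $g\phi$ has one sign and is not zero, which contradicts $\langle g,\phi\rangle=0$.

The last claim follows because a sequence with $T$ sign changes has at least $T+1$ nonzero entries. ∎

### B. Mismatched sampling and synthesis

**Proposition 1.** *If $h$ and $k$ are ordered families and $N'\ge T$, then $S_h^*S_k$ is invertible on $\mathcal B$.*

*Proof.* Let $S_h^*S_ky=0$ and put $r:=S_ky$. Suppose that $r\ne0$. By Lemma 1 for $h$, there are indices $n_0<\dots<n_T$ along which $r$ is nonzero and alternates in sign.

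Since $\dim\mathcal B=T$, there is a nontrivial relation $\sum_{i=0}^Tc_i\tilde k_{n_i}=0$. By Lemma 1 for $k$, the $c_i$ are also nonzero and alternate. All terms of

$$\sum_{i=0}^Tc_ir_{n_i}=\Big\langle\sum_{i=0}^Tc_i\tilde k_{n_i},\,y\Big\rangle=0$$

therefore have the same strict sign, which is impossible.

Thus $r=0$. By Lemma 1, $\tilde k_1,\dots,\tilde k_T$ span $\mathcal B$, so $y=0$. ∎

Proposition 1 is a form of the composition principle of total positivity [17]. Its value here is that it needs no closeness between $h$ and $k$.

## V. Nonlinear encoders as ordered samplers

We now show that both the derivatives and the finite differences of the $F_n$ come from ordered families.

**Proposition 2.** *Fix the firing data. In each of Models A, B and C, the $F_n$ are $C^2$ on $\mathcal B$. There exist an invertible linear operator $L$ on $\mathcal B$ and a weakly compact set $\mathcal K\subset L^2(D)^{N'}$ of ordered families with the following property. For all $u,\bar u\in\mathcal B$, there are $h,k\in\mathcal K$ such that, for all $n$ and all $y\in\mathcal B$,*

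$$DF_n(u)\,y=\langle h_n,Ly\rangle,\qquad F_n(u)-F_n(\bar u)=\langle k_n,L(u-\bar u)\rangle. \tag{10}$$

The proof occupies Sections V-A to V-C. Smoothness comes from the smooth dependence of differential equations on parameters.

For compactness we use the following fact. If uniformly bounded coefficient matrices of a linear differential system converge weak-star, then the transition matrices converge uniformly. Indeed, the transition matrices are equicontinuous, and every uniform limit solves the limiting integral equation.

### A. Single compartment

Take $L$ to be the identity, and let $\Delta$ bound the lengths of the $I_n$. Linearizing (2) along the solution $v$ driven by $u$ gives the tangent kernel

$$h_n^u(t)=1_{I_n}(t)\,\partial_xf_n(t,v(t),u(t))\,\exp\int_t^{t_n}\partial_vf_n(s,v(s),u(s))\,ds.$$

The secant kernel is $k_n=\int_0^1h_n^{\bar u+s(u-\bar u)}ds$. With $b:=\Lambda e^{\Lambda\Delta}$ and $a:=1/b$, both families satisfy

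$$a\,1_{I_n}\le h_n\le b\,1_{I_n}. \tag{11}$$

We call families that satisfy (11) *admissible*. They form a weakly compact set $\mathcal K$. They are ordered because the kernels are positive on consecutive intervals with disjoint interiors.

Gronwall's inequality and the bounds on the second derivatives also give

$$\|h_n^u-h_n^{\bar u}\|_\infty\le\ell\,\sup_{I_n}|u-\bar u|, \tag{12}$$

where $\ell$ depends only on $\Lambda$ and $\Delta$. The kernel formulas, (11) and (12) hold equally for $D=\mathbb R$.

### B. Cooperative chain

Again $L$ is the identity. Let $z$ be the difference between the states driven by $u$ and by $\bar u$, and let $y:=u-\bar u$. The subtractions at the instants $t_n$ cancel, so $z$ is continuous. Averaging the Jacobian of (3) along the segment between the two trajectories gives

$$z'=A(t)z+\lambda(t)y(t)\,\mathbf e_1,\qquad z(0)=0.$$

Here $A$ is tridiagonal with entries bounded as in (4), and $\Lambda^{-1}\le\lambda\le\Lambda$. The linearization at $u$ has the same form. If $\Psi$ is the transition matrix of $A$, both families in (10) are therefore of the form

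$$h_n(s)=\lambda(s)\,\Psi(t_n,s)_{m,1}\,1_{\{s<t_n\}}. \tag{13}$$

Let $\mathcal K$ consist of the families (13) for all measurable $A$ and $\lambda$ with these bounds. It is weakly compact by the fact stated above. It remains to show that its elements are ordered.

The off-diagonal entries of $A$ are nonnegative and its subdiagonal entries are at least $\Lambda^{-1}$. Hence $\Psi(t,s)_{m,1}>0$ for $t>s$. If $c_n$ is the last nonzero coefficient of a combination, that combination is nonzero on $(t_{n-1},t_n)$. This proves linear independence.

For the sign changes, write $\sum c_nh_n(s)=\lambda(s)p_1(s)$, where

$$p(s):=\sum_{t_n>s}c_n\Psi(t_n,s)^\top\mathbf e_m.$$

Fix times $s_1>\dots>s_J$ different from the firing instants. Let $s$ decrease, and follow the list

$$\big(p_1(s_1),\dots,p_1(s_j);\ \ p_1(s),\dots,p_m(s);\ \ c_n,c_{n-1},\dots,c_1\big).$$

Its first block contains the samples at times above $s$. Its last block contains the coefficients whose firing instants have not yet been passed. Initially the list is $(0,\dots,0;c_N,\dots,c_1)$, which has $\operatorname{sc}(c)$ sign changes. It evolves in three ways.

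1. At a sampling time, the entry $p_1$ is duplicated.
2. At $t_n$, the adjacent entries $p_m$ and $c_n$ are replaced by their sum.
3. Between such events, the middle block is multiplied by a matrix $\Psi^\top$.

The first two operations cannot increase the number of sign changes.

For the third, we use the product structure of tridiagonal cooperative systems (compare [18]). The matrix $\Psi^\top$ is a limit of products of factors $I+\int A^\top$, taken over short time steps. Up to an error quadratic in the step, each factor is a product of a positive diagonal matrix and of matrices that add a nonnegative multiple of one entry to an adjacent entry. None of these increases the number of sign changes of the whole list. Neither does passage to a limit.

Hence $\operatorname{sc}(p_1(s_1),\dots,p_1(s_J))\le\operatorname{sc}(c)$ for every choice of sampling times. Since $p_1$ is piecewise continuous and $\lambda>0$, the family is ordered.

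### C. Adaptive neuron

For a measurable function $\kappa$ with values in $[\kappa_-,\kappa_+]$, consider

$$H'=G+\varepsilon H,\qquad G'=-\kappa G-\beta H. \tag{14}$$

**Lemma 2.** *For a nonzero solution of (14), the zeros of $H$ are simple and any two are at least $\tau_*$ apart.*

*Proof.* At a zero of $H$ we have $H'=G\ne0$. Write $(G,H)=R(\cos\psi,\sin\psi)$. Then

$$\psi'=\cos^2\psi+(\varepsilon+\kappa)\sin\psi\cos\psi+\beta\sin^2\psi\le\omega(\psi),$$

where $\omega(\psi):=\cos^2\psi\;Q(\tan\psi)$, extended by continuity. The function $\omega$ is Lipschitz, with $\omega(0)=1$ and $\omega(\pi/2)=\beta$.

Between consecutive zeros of $H$, we may take $\psi$ to run from $0$ to $\pi$. By comparison, this is impossible if $\omega$ has a zero. Otherwise it takes a time of at least $\int_0^\pi d\psi/\omega(\psi)=\tau_*$. ∎

*The functionals are well defined.* On $[t_{n-1},t_n]$, fix $v(t_{n-1})=v_r$. The derivative $(Y,Z)$ of $(v,w)$ with respect to $w(t_{n-1})$ solves

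$$Y'=\kappa Y-Z,\qquad Z'=\beta Y-\varepsilon Z,$$

with $\kappa=f'(v)$ and initial value $(0,1)$. The pair $(H,G):=e^{\int(\varepsilon-\kappa)}(Y,-Z)$ solves (14). By Lemma 2 and (6), $Y(t_n)\ne0$.

This holds for every measurable $\kappa$ with the given bounds, so $|Y(t_n)|$ is bounded away from zero by compactness. The map $w(t_{n-1})\mapsto v(t_n)$ is thus a diffeomorphism of $\mathbb R$. The boundary value problem has exactly one solution, and it is $C^2$ in $u$ by the implicit function theorem.

*The kernels.* Given $\kappa$, define $k_n$ for $1\le n<N$ as follows. On each interspike interval it is the $H$-component of a solution of (14). It equals 1 at $t_n$ and 0 at every other $t_i$, $0\le i\le N$, and it vanishes after $t_N$. Lemma 2 shows that these conditions determine $k_n$. Let $\mathcal K$ be the set of all such families. It is compact, since $k$ depends continuously on $\kappa$.

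Let $y:=u-\bar u$ and $Ly:=y'+\varepsilon y$. As $\varepsilon>0$, $L$ is invertible on $\mathcal B$. Let $\delta v,\delta w$ be the differences of the two solutions, and put $\zeta:=\delta w-y$. With $\kappa$ the mean of $f'$ between the two potentials,

$$(\delta v)'=\kappa\,\delta v-\zeta,\qquad \zeta'=\beta\,\delta v-\varepsilon\zeta-Ly.$$

For every solution of (14), it follows that

$$(G\,\delta v+H\zeta)'=-H\,Ly.$$

The function $\delta v$ vanishes at both ends of each interspike interval. Integrating with $H=k_n$ on the two sides of $t_n$ gives

$$\zeta(t_n^-)=-\int_{t_{n-1}}^{t_n}k_n\,Ly,\qquad \zeta(t_n^+)=\int_{t_n}^{t_{n+1}}k_n\,Ly.$$

Since $y$ is continuous, $\zeta$ and $\delta w$ have the same jump at $t_n$. Thus $F_n(u)-F_n(\bar u)=\langle k_n,Ly\rangle$. The derivative is given by the same formula with $\kappa=f'(v)$.

*The family is ordered.* The function $g=\sum c_nk_n$ is continuous, with $g(t_n)=c_n$ and $g(t_0)=g(t_N)=0$. This gives linear independence. On each closed interspike interval, $g$ either vanishes identically or has at most one zero, which is simple. It therefore changes sign inside the interval only if its end values have opposite signs, and then only once. So $g$ has at most $\operatorname{sc}(c)$ sign changes.

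This completes the proof of Proposition 2. ∎

### D. Proof of Theorem 1

By Proposition 1, $L^*S_h^*S_kL$ is invertible for all $h,k\in\mathcal K$. This operator depends on finitely many inner products of the kernels, so it is continuous on the compact set $\mathcal K^2$. Let $\gamma>0$ be the minimum of its smallest singular value, and let $\Gamma:=\max_{h\in\mathcal K}\|S_hL\|$.

Put $y:=u-x$. By (10),

$$r(u)=S_kLy+r(x),\qquad \nabla\Phi(u)=L^*S_h^*\,r(u). \tag{15}$$

Therefore

$$\|\nabla\Phi(u)\|\ge\gamma\|y\|-\Gamma\|r(x)\|, \tag{16}$$

$$(\gamma/\Gamma)\|y\|\le\|r(u)-r(x)\|\le\Gamma\|y\|. \tag{17}$$

With exact data, $r(x)=0$ and (i) follows.

By (9) and (17), the iterates stay in a bounded set, and so do all trial points of the step search. The Hessian of $\Phi$ is bounded on a ball containing them. Hence $\mu_j\ge\mu$ for some $\mu>0$. With exact data, (9), (16) and (17) give

$$\Phi(u^{(j+1)})\le(1-\mu\gamma^2/\Gamma^2)\,\Phi(u^{(j)}). \tag{18}$$

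Together with (17), this proves (ii).

With inexact data, summing (9) shows that $\nabla\Phi(u^{(j)})\to0$. Then (16) gives (iii). ∎

### E. Incomplete sampling

The spike counts of Theorem 1 cannot be reduced, even by a decoder that uses the absence of threshold crossings between spikes.

**Proposition 3.** *Suppose that $N'<T$ and that the potential reaches the threshold with nonzero slope at every $t_n$. Then $x$ lies on a manifold of dimension $T-N'$ in $\mathcal B$ whose elements all produce the same output. In Model C, the unknown $w(0)$ may vary along this manifold.*

*Proof.* By Lemma 1 and (10), the derivative of $(F_n)_n$ has rank $N'$. The solutions of (7) near $x$ therefore form a manifold of dimension $T-N'$.

For such a solution, the potential equals the threshold at each $t_n$. On each interspike interval it is $C^1$-close to the potential driven by $x$. The nonzero slope excludes an earlier crossing near $t_n$. Uniform closeness excludes crossings elsewhere, including after $t_N$. ∎

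## VI. Long and infinite records

This section concerns Model A under Condition 1. The letters $c,C$ denote positive constants that depend only on the parameters listed in Theorem 2. Admissible families satisfy $\|S_h\|\le\Gamma:=b\sqrt\Delta$. By (15), our task is to bound $S_h^*S_k$ from below.

### A. Sampling inequality

**Lemma 3.** *There is a constant $c_0>0$ such that, for both domains $D$, all admissible $k$ and all $y\in\mathcal B$,*

$$\|S_ky\|_\infty\ge c_0\|y\|_\infty,\qquad \|S_ky\|\ge c_0\|y\|.$$

This is Beurling's sampling theorem for local averages. Appendix A proves it with the uniformity that we need. It controls $S_k^*S_k$, but gives no bound on $S_h^*S_k$ when $h$ is far from $k$.

### B. A bound polynomial in the record length

We shall move the zeros of $y$ to obtain a bandlimited function whose sign on each $I_n$ agrees with the sample $\langle k_n,y\rangle$. The next lemma controls the effect of this displacement.

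**Lemma 4.** *Let $D=[0,T]$, $p\in\mathcal B$, $\|p\|_\infty=1$ and $p(t)\ne0$. Let $d_1\le d_2\le\cdots$ be the distances on $\mathbb R/T\mathbb Z$ from $t$ to the real zeros of $p$, counted with multiplicity. Then*

$$d_i\ge\frac{i\,|p(t)|^{1/i}}{e\pi},\qquad \sum_i\frac{|p(t)|}{d_i}\le9(1+\ln T).$$

*Proof.* Apply the remainder formula of Hermite interpolation at the $i$ nearest zeros. By (1),

$$|p(t)|\le\frac{\pi^id_1\cdots d_i}{i!}\le\Big(\frac{e\pi d_i}{i}\Big)^i.$$

This is the first inequality. Since $|p(t)|\le1$, it implies $|p(t)|/d_i\le e\pi/i<9/i$. There are fewer than $T$ zeros, so the second follows. ∎

**Proposition 4.** *For $D=[0,T]$, all admissible $h,k$ and all $y\in\mathcal B$,*

$$\|S_h^*S_ky\|\ge c\,T^{-1-18\Delta}\,\|y\|.$$

*Proof.* Normalize $\|y\|_\infty=1$ and put $r:=S_ky$.

*Step 1: a test function.* Since $k_n>0$ on $I_n$, there is an interior point $\xi_n$ of $I_n$ with $y(\xi_n)\ne0$ and $r_ny(\xi_n)\ge0$.

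Let $z_i$ be the real zeros of $y$ in one period, with multiplicity. If $z_i$ is interior to some $I_n$, let $z_i^*$ be the endpoint of $I_n$ on the same side of $\xi_n$. Otherwise let $z_i^*:=z_i$. For $0\le s\le1$, put $z_i(s):=z_i+s(z_i^*-z_i)$ and

$$\phi_s(t):=y(t)\prod_i\frac{\sin(\pi(t-z_i(s))/T)}{\sin(\pi(t-z_i)/T)}.$$

This replaces factors in the sine factorization of $y$, so $\phi_s\in\mathcal B$. No zero passes through any $\xi_n$, and $\phi:=\phi_1$ has no zero in the interior of any $I_n$. Hence $r_n\phi\ge0$ on $I_n$, and

$$\langle S_h^*r,\phi\rangle=\sum_nr_n\langle h_n,\phi\rangle\ge a\sum_n|r_n|\int_{I_n}|\phi|. \tag{19}$$

*Step 2: an upper bound on $\phi$.* We have $|z_i^*-z_i|\le\Delta$, and

$$\frac\pi T\Big|\cot\frac{\pi\tau}T\Big|\le\frac1{|\tau|},\qquad 0<|\tau|\le T/2. \tag{20}$$

Logarithmic differentiation in $s$ and Lemma 4 give

$$\|\partial_s\phi_s\|_\infty\le9\Delta(1+\ln T)\|\phi_s\|_\infty.$$

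By Gronwall's inequality, $\|\phi\|_\infty\le(eT)^{9\Delta}$.

*Step 3: a lower bound on one interval.* By Lemma 3, some $n$ has $|r_n|\ge c_0$, and so $\int_{I_n}|y|\ge c_0/b$. Put $c_1:=c_0/(b(\Delta+3))$. Let $\Omega$ be the set of $t\in I_n$ that satisfy $|y(t)|\ge c_1$ and lie at distance at least $c_1$ from both endpoints. Since

$$\int_{I_n}|y|\le|\Omega|+2c_1+c_1\Delta,$$

we have $|\Omega|\ge c_1$.

Fix $t\in\Omega$ and order the zeros of $y$ by their distances $d_i$ from $t$. Every $z_i^*$ is at distance at least $c_1$ from $t$. Thus each factor of $|y(t)/\phi(t)|$ satisfies

$$\frac{|\sin(\pi(t-z_i)/T)|}{|\sin(\pi(t-z_i^*)/T)|}\le1+\frac{\pi\Delta}{2c_1}.$$

By Lemma 4, $d_i\ge i\,c_1^{1/i}/(e\pi)$. Since $e\pi<9$, there is a constant $i_0$ such that $d_i-\Delta\ge i/9$ for $i>i_0$. For these indices, (20) bounds the logarithm of the factor by $\Delta/(d_i-\Delta)\le9\Delta/i$. Multiplying all the factors gives $|\phi(t)|\ge cT^{-9\Delta}$.

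By (19), $\langle S_h^*r,\phi\rangle\ge cT^{-9\Delta}$. The result now follows from $\|\phi\|\le CT^{1/2+9\Delta}$ and $\|y\|\le T^{1/2}$. ∎

### C. A bound independent of the record length

When the estimation error has finite energy, the tangent and secant kernels differ appreciably on only finitely many intervals. The next bound depends on that number alone.

**Proposition 5.** *There are constants $\nu,C>0$ such that the following holds for both domains $D$. If $h,k$ are admissible and $\|h_n-k_n\|_\infty>\nu$ for exactly $M<\infty$ indices, then*

$$\|S_h^*S_ky\|\ge C^{-M-1}\|y\|,\qquad y\in\mathcal B.$$

*Proof.* We take $D=[0,T]$ here and pass to $\mathbb R$ in Appendix B. Condition 1 gives $N\ge\rho T>T$.

Let $\nu:=c_0^2/(2b\Delta)$, and let $\mathcal M$ be the set of exceptional indices. For $s\in[0,1+a/b]^{\mathcal M}$, define

$$h_n^s:=k_n+s_n(h_n-k_n)\ \ (n\in\mathcal M),\qquad h_n^s:=h_n\ \ (n\notin\mathcal M).$$

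On $I_n$ we have $h_n^s\ge a-(a/b)(b-a)>0$. Each family $h^s$ is therefore ordered, and $A_s:=S_{h^s}^*S_k$ is invertible by Proposition 1.

At $s=0$ we have $\|S_{h^0}-S_k\|\le\nu\sqrt\Delta$, so Lemma 3 gives

$$\langle A_0y,y\rangle\ge(c_0^2-\nu b\Delta)\|y\|^2=\tfrac12c_0^2\|y\|^2.$$

Thus $\|A_0^{-1}\|\le2/c_0^2$, which settles the case $M=0$.

For $M\ge1$, write $A_s=A_0+U\operatorname{diag}(s)V$, where

$$Vy:=(\langle k_n,y\rangle)_{n\in\mathcal M},\qquad U\xi:=\sum_{n\in\mathcal M}\xi_n(\tilde h_n-\tilde k_n).$$

Both operators have norm at most $\Gamma$. The $M\times M$ matrix $X:=VA_0^{-1}U$ therefore has norm at most a constant. The function

$$P(s):=\det(I+X\operatorname{diag}(s))=\det A_s/\det A_0$$

never vanishes on the box of parameters, and $P(0)=1$. Hence $P>0$ on the box.

Since $P$ is affine in each variable, its value at $\mathbf 1=(1,\dots,1)$ is a convex combination of its values at the vertices. The vertex $0$ has weight $(a/(a+b))^M$. It follows that

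$$\det(I+X)\ge\Big(\frac a{a+b}\Big)^M,\qquad \|(I+X)^{-1}\|\le\frac{\|I+X\|^{M-1}}{\det(I+X)}\le C^M.$$

The identity

$$A_{\mathbf 1}^{-1}=A_0^{-1}-A_0^{-1}U(I+X)^{-1}VA_0^{-1}$$

completes the proof, as $A_{\mathbf 1}=S_h^*S_k$. ∎

### D. Proof of Theorem 2

Let $y:=u-x$, and let $h=h^u$ and $k$ be the tangent and secant families. Then $r(u)=S_ky$, so

$$c_0\|y\|\le\|r(u)\|\le\Gamma\|y\|. \tag{21}$$

By (1) and (12), $\|S_{h^u}-S_{h^{\bar u}}\|\le\ell\sqrt\Delta\,\|u-\bar u\|$. Thus $\Phi$ is continuously differentiable for both domains, and $\nabla\Phi(u)=S_h^*S_ky$.

On each interval,

$$\sup_{I_n}y^2\le\Delta_{\min}^{-1}\int_{I_n}y^2+2\int_{I_n}|yy'|.$$

Summing and using (1) gives $\sum_n\sup_{I_n}y^2\le C\|y\|^2$. By (12), $\|h_n-k_n\|_\infty\le\ell\sup_{I_n}|y|$. The number of exceptional indices in Proposition 5 is therefore at most $C\|y\|^2$. With (21), this proves (i).

For the step sizes, note that

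$$\|\nabla\Phi(\bar u)-\nabla\Phi(u)\|\le\big(\Gamma^2+\ell\sqrt\Delta\,\|r(u)\|\big)\|\bar u-u\|.$$

So (9) holds whenever the step is at most the reciprocal of the bracket. Hence $\mu_j\ge c/(1+\|r(u^{(j)})\|)$.

Since $\Phi$ decreases, (21) gives $\|u^{(j)}-x\|\le CE$ for all $j$. As in (18),

$$\Phi(u^{(j+1)})\le\Big(1-\frac{c\gamma^2}{1+E}\Big)\Phi(u^{(j)}).$$

Here we may take $\gamma=ce^{-CE^2}$ by (i). When $D=[0,T]$, we may also take $\gamma=cT^{-1-18\Delta}$ by Proposition 4.

We reach $\Phi\le1$ after $J\le C(1+E)\gamma^{-2}\ln(2+E)$ iterations, which gives both stated bounds on $J$. From then on the error is at most a constant. The same argument, restarted at $u^{(J)}$, gives a contraction ratio independent of $E$ and $T$. This proves (ii) and (iii). ∎

### E. Sampling situations on the real line

For an autonomous neuron, Condition 1 can be checked from the model.

**Corollary 1.** *Consider Model A with $v'=f(v)+x$, reset value $v_r$, threshold $\theta>v_r$ and no refractory period. Suppose that $f>0$ on $[v_r,\theta]$ and*

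$$\tau_0:=\int_{v_r}^\theta\frac{dv}{f(v)}<1.$$

*Let $D=\mathbb R$. For every $x\in\mathcal B$ and every firing sequence $(t_n)_{n\in\mathbb Z}$ that it generates, the iteration (8) converges geometrically to $x$ from every initial estimate.*

*Proof.* Since $x$ is bounded, the interspike intervals are bounded below, and $|t_n|\to\infty$ as $|n|\to\infty$. Since $x(t)\to0$ at infinity, $t_n-t_{n-1}\to\tau_0$. Condition 1 thus holds for any $\rho\in(1,1/\tau_0)$, with the other constants depending on $x$. Apply Theorem 2. ∎

The density threshold 1 in Theorem 2 cannot be lowered, by Landau's argument [22]. Suppose that there are windows of arbitrarily large length $R$ that meet at most $(1-2\eta)R$ intervals, for a fixed $\eta>0$.

For large $R$, $\mathcal B$ has a subspace of dimension at least $(1-\eta)R$ whose elements have all but a fraction $o(1)$ of their energy in the window. Some unit vector $y$ of this subspace is annihilated by all the tangent kernels $h_n^x$ that meet the window. Then $\|S_{h^x}y\|=o(1)$. Taking $u=x+sy$ with $s\to0$ shows that no bound $\|u-x\|\le C\|r(u)\|$ can hold.

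### F. Future research

The quantitative results are proved for Model A only. The exponent $2+36\Delta$ has not been optimized, and on $\mathbb R$ our bound on the initial phase is exponential in the energy of the initial error. We have not measured the practical speed of (8). We also do not know what survives in Model C when (6) fails, or for general conductance-based neurons.

## VII. Conclusion

For monotone single compartments, cooperative chains and non-resonant adaptive neurons, the global convergence of POCS survives the loss of linearity. Once the spikes supply as many equations as a periodic input has degrees of freedom, the consistency error has a single stationary point, and descent finds it. The property that replaces convexity is that the tangent and secant kernels of these encoders do not create sign changes. For single compartments under a uniform density condition, the same property gives a polynomial iteration count and recovery on the real line at any density above the Nyquist rate.

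## Appendix

### A. Proof of Lemma 3

We follow Beurling's method of weak limits and then localize with a bandlimited multiplier; see [21] for both techniques. In the periodic case, all intervals and kernels are extended periodically.

Let $\sigma:=\pi(1+\rho)/2$. We claim that there is a constant $K$ such that

$$\|g\|_\infty\le K\sup_n\Big|\int k_ng\Big| \tag{22}$$

for every entire $g$ of exponential type at most $\sigma$ that is real and bounded on $\mathbb R$, and every admissible family satisfying Condition 1.

Suppose not. After translations and changes of sign, there are families $k^{(j)}$ and functions $g_j$ with $\|g_j\|_\infty=1$, $g_j(0)\ge\frac12$, and all samples tending uniformly to 0. Along a subsequence, $g_j$ converges locally uniformly to a function $g$ with $|g(z)|\le e^{\sigma|\operatorname{Im}z|}$ and $g(0)\ge\frac12$.

By a diagonal argument, we may also assume that the endpoints of the intervals converge and that the kernels converge weak-star. The limit family is admissible and satisfies Condition 1.

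All samples of $g$ in the limit family vanish. So $g$ has a zero in the interior of each limit interval, and hence at least $2\rho R-\rho W$ zeros in $[-R,R]$. Jensen's formula gives

$$2\rho R-O(\ln R)\le\frac1{2\pi}\int_0^{2\pi}\ln\frac{|g(Re^{i\vartheta})|}{|g(0)|}\,d\vartheta\le(1+\rho)R+\ln2.$$

This contradicts $\rho>1$. Thus (22) holds, and with it the first inequality of the lemma.

For the second, let $\chi_\eta(t):=\sin(\eta t)/(\eta t)$ with $0<\eta\le\sigma-\pi$. Applying (22) to $y(t)\chi_\eta(t-s)$ gives

$$|y(s)|^2\le K^2\sum_n\big|\langle k_n,y\rangle\chi_\eta(t_n-s)+R_n(s)\big|^2,$$

where

$$R_n(s):=\int_{I_n}k_n(t)y(t)\big(\chi_\eta(t-s)-\chi_\eta(t_n-s)\big)dt.$$

By Minkowski's inequality,

$$\|R_n\|_{L^2(\mathbb R)}\le b\Delta^{3/2}\|\chi_\eta'\|_{L^2(\mathbb R)}\|y\|_{L^2(I_n)}.$$

Integrate over $s\in D$. In the periodic case, the sum over all periods unfolds into an integral over $\mathbb R$ and a sum over one period. The norms of $\chi_\eta$ and $\chi_\eta'$ are proportional to $\eta^{-1/2}$ and $\eta^{1/2}$, so

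$$\|y\|\le C\eta^{-1/2}\|S_ky\|+C\eta^{1/2}\|y\|.$$

Choosing $\eta$ with $C\eta^{1/2}\le\frac12$ completes the proof. ∎

### B. Proof of Proposition 5 on the real line

Choose an integer $m$ with $\rho':=\rho(m-1)/m>1$. For odd $T\ge mW$, keep the intervals and kernels contained in $[-T/2,T/2]$ and repeat them periodically.

A window of length $mW$ crosses at most one junction between periods. It therefore contains $m-1$ windows of length $W$ with disjoint interiors, each lying within one period. So the periodic family satisfies Condition 1 with parameters $mW$ and $\rho'$. Take $\nu$ and $C$ from the periodic case for these parameters. There are at most $M$ exceptional indices per period.

By density, it suffices to consider $y\in\mathcal B$ whose Fourier transform is smooth and compactly supported in $(-\pi,\pi)$. Its periodization $y_T:=\sum_{j\in\mathbb Z}y(\cdot+jT)$ is bandlimited, and its norm over one period tends to $\|y\|$. Define on $\mathbb R$

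$$g:=\sum_n\Big(\int k_ny\Big)h_n,\qquad g_T:=\sum_{I_n\subset[-T/2,T/2]}\Big(\int k_ny_T\Big)h_n.$$

The rapid decay of $y$ gives $g\in L^1$ and $\|g_T-g\|_{L^1}\to0$. Hence $\hat g_T\to\hat g$ uniformly. The periodic case of the proposition reads

$$\frac1T\sum_{|j|<T/2}\big|\hat g_T(2\pi j/T)\big|^2\ge C^{-2M-2}\int_{-T/2}^{T/2}y_T^2.$$

The left side tends to $\frac1{2\pi}\int_{-\pi}^\pi|\hat g|^2=\|S_h^*S_ky\|^2$. Letting $T\to\infty$ proves the claim. ∎
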